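# Statistical Estimation and Optimal Recovery when the Noise Has Two Sharp Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, within a factor of order $(\log n)^{14}$, the minimax mean squared error for estimating any linear functional over any convex class, from $n$ indirect observations with irregular bounded noise. The regression functions are uniformly bounded, and the design is i.i.d. from a known distribution. The noise density is known, and is a smooth positive function times $(1-z^2)^{\alpha-1}$ on $(-1,1)$, with $1\le\alpha<2$. Uniform noise is the leading example.

In this model both affine estimators and one-dimensional subproblems can miss the minimax risk by a power of $n$. The risk is nevertheless measured by a modulus of continuity. It is the modulus of a Gaussian problem whose noise variance at a point is the $(2-\alpha)$-th power of the error in estimating the regression function there, under a least favorable prior. For uniform noise and translation-invariant classes, this gives the risk of estimating the integral in terms of metric entropy alone. The formula fails for $\alpha<1$ and for one-sided noise, and at $\alpha=1$ some logarithmic factor is necessary.

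**Key Words and Phrases.** Linear Functionals. Modulus of Continuity. Minimax Risk. Nonregular Regression. Uniform Noise. Convex Classes.

## 1 Introduction

Consider independent observations $(t_j,y_j)$, $j=1,\dots,n$, with

$$y_j=(Kx)(t_j)+z_j. \tag{1}$$

The object $x$ lies in a convex subset $\mathbf X$ of a vector space. The affine map $K$ sends $\mathbf X$ into the measurable functions on a probability space $(\mathcal T,\mu)$, and $|Kx|\le M$ on $\mathbf X$, where $M\ge1$. The points $t_j$ are drawn from the known measure $\mu$, independently of the noise. Given an affine functional $L$, we ask for the minimax risk

$$R_n=\inf_{\hat L}\sup_{x\in\mathbf X}E(\hat L-L(x))^2 .$$

For Gaussian noise, Donoho (1994) showed that this is essentially a problem of optimal recovery. A hardest one-dimensional subproblem is about as hard as the full problem, affine rules are nearly minimax, and the risk has the order of the squared modulus of continuity of $L$. Related theorems for general convex classes cover functionals of a sampled distribution (Donoho and Liu, 1991), Poisson and discrete observations (Juditsky and Nemirovski, 2009), and certain exponential families (Polyanskiy and Wu, 2019). In all of them a two-point lower bound gives the rate.

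Donoho closes with two limits of the correspondence: it need not extend to noise constraints in norms other than $l_2$, nor to estimation of the whole object. The most familiar non-Euclidean constraint is $\max_j|z_j|\le1$, and its simplest random version is uniform noise, the usual model of round-off error. For uniform noise the Gaussian picture breaks down. Take the integral of a periodic Lipschitz function. Every one-dimensional subproblem has risk $O(n^{-2})$, and every affine rule has maximum risk at least $c/n$. The minimax risk is $n^{-3/2}$, up to logarithms.

Intermediate rates of this kind are known for particular classes in boundary estimation. See Korostelev and Tsybakov (1993), Gayraud (1997), Baldin and Reiß (2016), and especially Reiß and Selk (2017) and Reiß and Wahl (2019). The last two papers correct a pilot estimate by an unbiased count, and prove lower bounds by placing independent bumps on disjoint blocks. Estimation of the function itself under irregular noise is studied by Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014), and linear models by Yi and Neykov (2021) and Compton and Schramm (2026). In a different setting, Mou, Wainwright and Bartlett (2022) relate the risk of a functional to a weighted error in estimating the whole regression function. We know of no result for irregular noise that covers a general convex class. Such a class need not contain any system of bumps.

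This paper supplies one for the densities

$$f(z)=(1-z^2)^{\alpha-1}f_0(z),\qquad |z|<1,\qquad 1\le\alpha<2, \tag{2}$$

where $f_0$ is known, positive and $C^\infty$ on $[-1,1]$. These have singularities of the kind studied by Ibragimov and Has'minskii (1981). They include the uniform, truncated normal and semicircle laws.

Theorem 1 restores the correspondence with optimal recovery, up to logarithms, for every $\mathbf X$, $K$ and $L$ in (1). The noise level must be recalibrated point by point, and the calibration is set by the error of estimating the whole function $Kx$. So Donoho's two limits are connected: under (2), the difficulty of a single functional depends on the difficulty of the whole object.

The main work is the lower bound. Theorem 2 uses convexity to turn an arbitrary prior into a *mask*, a random element of $\mathbf X$ that blurs the edges of the noise at all design points at once.

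Throughout, $\ell=\log n$. The constants $c,C>0$ depend only on $f$ and $M$, and $n$ is assumed to exceed such a constant. In particular $\mathcal T,\mu,\mathbf X,K,L$ may all change with $n$.

## 2 A Single Observation

We need two facts about the scalar problem $y=\theta+z$. Both are proved in section 10. The first says that a small $\theta$ can be estimated without bias and with small variance.

**Lemma 1** *For each $s\in(0,M]$ there is a function $g_s$ such that, for all $|\theta|\le2M$,*

$$Eg_s(\theta+z)=\theta,\qquad Eg_s(\theta+z)^2\le Cs^{1-\alpha}(s+|\theta|).$$

For uniform noise one may round $y$ to the nearest even integer. This is the classical identity of dithered quantization (Gray and Stockham, 1993). In general, an observation of a quantity already known to within $s$ acts like one with variance $s^{2-\alpha}$.

The second fact says that shrinking the signal destroys mutual information at least as fast as discarding observations does.

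**Lemma 2** *There are constants $C_0$ and $a_0\le\min(1/2,1/C_0)$ with the following property. Let $|U|\le M$, let $q$ take finitely many values, and let $z$ be independent of $(q,U)$. Then for $0<a\le a_0$,*

$$I(q;aU+z)\le C_0\,a\,I(q;U+z).$$

## 3 Error Profiles

By a *prior* we mean a Borel probability measure $\pi$ on the convex hull of finitely many points of $\mathbf X$. Draw $x$ from $\pi$ and take $k$ observations from (1). The Bayes absolute error at $t$ is

$$e_{\pi,k}(t)=\inf_{\hat u}E|\hat u-(Kx)(t)|.$$

It is attained by the smallest posterior median, which is jointly measurable in $t$ and the data. The *error profile* of $\pi$ is

$$s_{\pi,k}(t)=\max\{e_{\pi,k}(t),\,1/n\}.$$

For a measurable function $s$ with values in $[1/n,M]$, put

$$\|h\|_s^2=\int \frac{h^2}{s^{2-\alpha}}\,d\mu,\qquad
\omega_s(\epsilon)=\sup\{|L(x)-L(x')|:\ x,x'\in\mathbf X,\ \|Kx-Kx'\|_s\le\epsilon\}.$$

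This is Donoho's modulus for white noise with local variance $s^{2-\alpha}$. Convexity of $\mathbf X$ gives

$$\omega_s(A\epsilon)\le A\,\omega_s(\epsilon),\qquad A\ge1. \tag{3}$$

Finally, take the least favorable profile:

$$\Omega_n=\sup_\pi\ \omega_{s_{\pi,\lfloor n/2\rfloor}}(n^{-1/2}). \tag{4}$$

## 4 Main Result

**Theorem 1** *In model (1), let $\mathbf X$ be convex, let $K$ and $L$ be affine with $|Kx|\le M$, and let the noise have density (2). Then*

$$c\,(\log n)^{-14}\,\Omega_n^2\ \le\ R_n\ \le\ C\,\Omega_n^2 .$$

No symmetry, compactness or smoothness of $\mathbf X$ is required, and $L$ need not be continuous.

For a fixed profile, $\omega_s(n^{-1/2})$ is the order of the optimal recovery error when the noise is deterministic and has $\|\cdot\|_s$-norm at most $n^{-1/2}$. Its square is the order of the minimax risk in the corresponding Gaussian problem. Theorem 1 therefore says that, up to logarithms, (1) is as hard as the hardest member of a family of Hilbert-norm recovery problems. The family does not depend on $L$, but its hardest member does.

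## 5 A Two-Stage Estimator

The upper bound combines Lemma 1 with the weights of an optimal recovery algorithm. These come from the usual separation argument (compare Micchelli and Rivlin, 1977). For $w\in L_2(\mu)$ let

$$B(w)=\sup_{x,x'\in\mathbf X}\Big|L(x)-L(x')-\int w\,(Kx-Kx')\,d\mu\Big|.$$

**Lemma 3** *If $\omega_s(\epsilon)<\infty$, there is a $w$ with $B(w)+\epsilon\,(\int w^2s^{2-\alpha}d\mu)^{1/2}\le\omega_s(\epsilon)$.*

**Proof.** The set $\{(L(x)-L(x'),Kx-Kx')\}$ is convex and symmetric. It misses the open convex set $\{(v,h):v>\omega_s(\epsilon),\ \|h\|_s<\epsilon\}$. Separate them by a nonzero functional $pv-\int wh\,d\mu$, taken larger on the second set. Then $p\ge0$, and the supremum of the functional on the first set lies between $0$ and $p\,\omega_s(\epsilon)-\epsilon(\int w^2s^{2-\alpha})^{1/2}$. This forces $p>0$. Normalize $p=1$. ∎

Let $k=\lfloor n/2\rfloor$. Let $\hat u$ be any estimate of $Kx$, bounded by $M$, computed from the first $k$ observations. Fix $x_0\in\mathbf X$ and put

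$$\hat L=L(x_0)+\int w\,(\hat u-Kx_0)\,d\mu+\frac1{n-k}\sum_{j>k}w(t_j)\,g_{s(t_j)}\big(y_j-\hat u(t_j)\big).$$

The subscript of $g$ is rounded down to a power of two, which ensures measurability. Given the first $k$ observations, $\hat L$ has mean $L(x_0)+\int w(Kx-Kx_0)d\mu$. By Lemma 1,

$$E_x(\hat L-L(x))^2\le B(w)^2+\frac Cn\int w^2s^{1-\alpha}\big(s+E_x|\hat u-Kx|\big)\,d\mu. \tag{5}$$

To prove the upper bound in Theorem 1 we may assume $\Omega_n<\infty$. Given a prior $\pi$, take $s=s_{\pi,k}$, let $\hat u$ be the posterior median, and take $w$ from Lemma 3 with $\epsilon=n^{-1/2}$. Averaging (5) over $\pi$ shows that the Bayes risk is at most $C\Omega_n^2$.

By (3), $L(\mathbf X)$ lies in a compact interval. Estimators with values in that interval form a weakly compact convex subset of $L_2((\mathcal T\times[-M-1,M+1])^n)$. The risk at each $x$ is convex and norm-continuous on this set, hence weakly lower semicontinuous. By the minimax theorem (Sion, 1958), $R_n$ is the supremum of the Bayes risks of finitely supported priors. Thus $R_n\le C\Omega_n^2$.

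## 6 Applications

The three corollaries below are proved in section 10.

### 6.1 Invariant classes

Let $\mu$ be the uniform distribution on a torus, let $K$ be the identity, and let $L(x)=\int x\,d\mu$. Suppose that $\mathbf X$ is convex, bounded by $M$, invariant under translations, and contains the constants $0$ and $1$. Let $\varepsilon_n$ be the larger of $1/n$ and the minimax $L_1$ risk for estimating $x$ from $\lfloor n/2\rfloor$ observations.

**Corollary 1** *For such a class and noise (2),*

$$c\,\ell^{-14}\,\frac{\varepsilon_n^{2-\alpha}}n\le R_n\le C\,\frac{\varepsilon_n^{2-\alpha}}n .$$

So the rate for the integral and the rate for the whole function determine each other. With Gaussian noise the risk for the integral has order $1/n$ for all of these classes.

For uniform noise the answer can be made purely geometric. Let $N(\epsilon)$ be the $L_1$ packing number of $\mathbf X$, and put

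$$\varepsilon_n^*=\inf_{\epsilon>0}\{\epsilon+n^{-1}\log 2N(\epsilon)\}.$$

**Corollary 2** *For such a class and uniform noise, $c\,\ell^{-16}\varepsilon_n^*/n\le R_n\le C\varepsilon_n^*/n$.*

If $\log N(\epsilon)\asymp\epsilon^{-\gamma}$, the risk is $n^{-(\gamma+2)/(\gamma+1)}$ up to logarithms. For Hölder balls on the circle this is the exponent known from boundary models. Corollary 2 shows that, for uniform noise, it is a consequence of convexity, invariance and entropy alone.

### 6.2 An asymmetric class

Let $\mathbf X$ consist of the nondecreasing functions from $[0,1]$ to $[0,1]$, with uniform design, uniform noise and $K$ the identity. Reiß and Selk (2017) study monotone functions in the one-sided model.

**Corollary 3** *Let $L(x)=\int wx$, where $w$ is constant on each of $m\le\sqrt n$ equal subintervals. Then*

$$c\,\ell^{-14}\,\|w\|_4^2\,n^{-3/2}\le R_n\le C\,\|w\|_4^2\,n^{-3/2}.$$

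The $L_4$ norm appears because the least favorable prior spends its total variation where $w$ is large. A single noise level, used for all functionals, would produce the $L_2$ norm.

## 7 Masks

A profile records only that $(Kx)(t)$ is uncertain by $s(t)$ on average. The posterior may be discrete, or nearly degenerate with a rare large deviation. In either case the edges of the noise remain visible. We now convert this weak uncertainty into a smooth one.

Fix a prior $\pi$, a point $x\in\mathbf X$, and $k\in\{\lfloor n/2\rfloor,2n\}$. A *record* of $\xi\sim\pi$ consists of an independent integer $m$, uniform on the integers in $[k/2,k]$, together with $m$ observations of $\xi$ from (1).

For $i\le N^*=\lceil Mn^2\rceil$ take independent draws $\xi_i\sim\pi$, each with its own record $F_i$. Take independent multipliers $\kappa_i$, uniform on $[1/2,1]$. Set

$$\beta=\frac{a_0}{1+\log N^*},\qquad a_i=\frac{\beta\kappa_i}{i},\qquad \tilde x=x+\sum_{i\le N^*}a_i(\xi_i-x). \tag{6}$$

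We call $\tilde x$ the *mask*, and write $\eta=K\tilde x$ and $\Theta=(\kappa_i,F_i)_{i\le N^*}$. Since $\sum a_i\le1/2$,

$$\tilde x+\theta(x'-x)\in\mathbf X\qquad\text{for all }x'\in\mathbf X,\ 0\le\theta\le1/2. \tag{7}$$

The weights $1/i$ are modeled on the series representation of the Cauchy law (LePage, Woodroofe and Zinn, 1981). That series has a smooth distribution whose scale is the mean absolute size of its terms, and the sum of its weights grows only logarithmically.

**Theorem 2** *Under the assumptions of Theorem 1, let $s=s_{\pi,k}$.*

*(a) Let $h$ be bounded and measurable, with $\|h\|_s\le c\,\ell^{-9/2}n^{-1/2}$. Consider the joint law of $\Theta$ and $n$ observations with regression function $\eta$. Replacing $\eta$ by $\eta+h$ changes this law by at most $1/2$ in total variation.*

*(b) The law $\tilde\pi$ of the mask satisfies $s_{\tilde\pi,2n}\ge c\,\ell^{-5}s$ everywhere.*

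The proof uses three lemmas. The first says that new data reveal little about a term of (6), beyond what its record reveals. Randomizing the length of the record is the pinning device of Montanari (2008) and Raghavendra and Tan (2012). The comparison with erasures follows Polyanskiy and Wu (2017).

**Lemma 4** *Let $\xi\sim\pi$ have record $F$, and let $q=q(\xi)$ take finitely many values. Let $V$ consist of at most $2n$ further observations with regression function $aK\xi$, where $a\le a_0$. Then $I(q;V\mid F)\le Ca\,H(q)$.*

**Proof.** Replace the observations in $V$, one at a time, by an ordinary observation of $\xi$ that is retained with probability $C_0a$ and otherwise erased. Apply Lemma 2 conditionally on $F$, the other observations and the design point. It shows that no replacement decreases the information.

Let $J(m)\le H(q)$ be the information about $q$ in $m$ ordinary observations, and let $Z$ be the number retained. We obtain $I(q;V\mid F)\le E[J(m+Z)-J(m)]$. Since $J$ is nondecreasing, $\sum_m[J(m+Z)-J(m)]\le ZH(q)$. Finally, $m$ is uniform on at least $k/2$ values and $EZ\le2nC_0a$. ∎

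A *jittered* observation has an independent $N(0,n^{-10})$ variable added to its response. As $f$ has bounded variation, jittering $2n$ observations changes their law by at most $Cn^{-4}$ in total variation.

In the next two lemmas $t$ is a point with $e_{\pi,k}(t)\ge1/n$, and $s=s_{\pi,k}(t)$. The variable $V$ consists of at most $2n$ jittered observations with regression function $\eta$, and $\delta$ is one more independent jitter. For a measurable function $D$ with $|D|\le1$, put

$$d(z)=E\,D(\eta(t)+\delta+z,\,V,\,\Theta),\qquad z\in\mathbf R .$$

The jitter makes $d$ smooth.

**Lemma 5** *If $D$ is an indicator function, every interval $I$ of length $r\ge n^{-2}$ contains an interval $J$ of length at least $cr/\ell^2$ such that*

$$\sup_I d\le8\inf_J d+C\ell^3\,r/s .$$

**Lemma 6** *With $z\sim f$ in the expectation on the right,*

$$\Big|\int d'(z)f(z)\,dz\Big|\le C\ell^{9/2}s^{\alpha/2-1}\big\{(ED^2)^{1/2}+1/n\big\}.$$

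These are proved in section 10. Apart from the term $1/n$, Lemma 6 says that one observation at $t$, given all the others, has Fisher information at most $C\ell^9s^{\alpha-2}$ for a shift. It remains to control the interaction between observations. We do this with a ghost sample and random selectors, a construction familiar from symmetrization and from Steinke and Zakynthinou (2020).

**Proof of Theorem 2(a).** Write $h=h_1+h_2$, where $h_2$ is the restriction of $h$ to $\{e_{\pi,k}<1/n\}$.

The squared Hellinger distance between $f$ and its shift by $v$ is at most $C|v|^\alpha$. Indeed, the points within $2|v|$ of an endpoint carry mass at most $C|v|^\alpha$, and elsewhere we use $|(\sqrt f)'|\le C(1-|z|)^{(\alpha-3)/2}$. Since $\int h_2^2\le n^{\alpha-2}\|h\|_s^2$,

$$n\int|h_2|^\alpha d\mu\le n^{(\alpha-1)(\alpha-2)/2}\,(n\|h\|_s^2)^{\alpha/2}\le(n\|h\|_s^2)^{\alpha/2}.$$

So adding $h_2$ costs at most $1/8$ in total variation. We may also jitter the observations.

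Let $V_j=(t_j,y_j)$ be jittered observations of $\eta$. For a test $0\le\varphi\le1$ put

$$\Phi(\theta)=E\,\varphi\big((t_j,\,y_j+\theta h_1(t_j))_{j\le n},\,\Theta\big).$$

It suffices to show $|\Phi'|\le1/4$. A known shift can be absorbed into $\varphi$, so we need only consider $\theta=0$.

Let $V_1',\dots,V_n'$ be another $n$ jittered observations of $\eta$. For $b\in\{0,1\}^n$, let $\varphi_b$ be the value of $\varphi$ on the sample that uses $V_j$ when $b_j=1$ and $V_j'$ when $b_j=0$. Averaging over uniform $b$, define

$$D_j=E_b[\varphi_b\mid b_j=1]-E_b[\varphi_b\mid b_j=0].$$

The numbers $D_j/2$ are the first-order Fourier–Walsh coefficients of $\varphi_b-1/2$. Bessel's inequality gives, pointwise,

$$\sum_jD_j^2\le1. \tag{8}$$

Put $d_j(t,z)=E[D_j\mid t_j=t,z_j=z]$. The $2n$ observations are conditionally i.i.d., so the first term of $D_j$ contributes $E[\varphi\mid t_j=t,z_j=z]$. The second term does not involve $V_j$ and contributes a constant. Hence

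$$\Phi'(0)=\sum_j\int h_1(t)\int\partial_zd_j(t,z)\,f(z)\,dz\ \mu(dt).$$

Apply Lemma 6 to $D_j$, with $V$ the other $2n-1$ observations. By the Cauchy–Schwarz inequality and (8),

$$|\Phi'(0)|\le C\ell^{9/2}\|h\|_s\sum_j\{(ED_j^2)^{1/2}+1/n\}\le C\ell^{9/2}\sqrt n\,\|h\|_s\le1/4. \qquad ∎$$

**Proof of Theorem 2(b).** Only points with $e_{\pi,k}(t)\ge1/n$ need attention. Let $\hat u$ be an estimator of $\eta(t)$ from $2n$ observations. Apply Lemma 5 with

$$D=1\{|y-\hat u(V)|\le r'\},\qquad I=[0,r],\qquad r=c_1s/\ell^3,\qquad r'=c_2s/\ell^5 .$$

Since $\int d(z)\,dz=2r'$, we have $\inf_Jd\le C\ell^2r'/r$. Choosing $c_1$ and then $c_2$ small gives $d(0)\le1/2$. The jitter is negligible compared with $r'\ge c_2/(n\ell^5)$. Removing it leaves $P(|\hat u-\eta(t)|>r'/2)\ge1/4$. Thus $e_{\tilde\pi,2n}(t)\ge r'/8$. ∎

## 8 Proof of Theorem 1

The upper bound was proved in section 5. For the lower bound, take any prior $\pi$ and put $k=2n$ and $s=s_{\pi,2n}$. Let $x,x'\in\mathbf X$ satisfy $\|Kx-Kx'\|_s\le n^{-1/2}$ and $L(x')>L(x)$. Build the mask (6) at $x$, and compare the random objects

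$$\tilde x\qquad\text{and}\qquad\tilde x+\theta(x'-x),\qquad\theta=c\,\ell^{-9/2}.$$

Both lie in $\mathbf X$ by (7). Their values of $L$ differ by $\Delta=\theta(L(x')-L(x))$.

Let $\hat L$ have maximum risk $R$, and put $\bar L=E[L(\tilde x)\mid\Theta]$. Each record contains at least $n$ observations, so $E\operatorname{Var}(L(\xi_i)\mid F_i)\le R$. The $\xi_i$ are independent given $\Theta$, whence

$$E(L(\tilde x)-\bar L)^2\le R\sum_iEa_i^2\le R .$$

Therefore $E(\hat L-\bar L)^2\le4R$ under the first object, and $E(\hat L-\bar L-\Delta)^2\le4R$ under the second. The test comparing $\hat L-\bar L$ with $\Delta/2$ is a function of the data and $\Theta$. Its two error probabilities sum to at most $32R/\Delta^2$. By Theorem 2(a) they sum to at least $1/2$. We conclude that

$$R_n\ge c\,\ell^{-9}\,\omega_{s_{\pi,2n}}(n^{-1/2})^2\qquad\text{for every prior }\pi. \tag{9}$$

Now take any prior $\pi$ and put $s=s_{\pi,\lfloor n/2\rfloor}$. Theorem 2(b) provides a prior $\tilde\pi$ whose profile $\tilde s=s_{\tilde\pi,2n}$ is at least $c\ell^{-5}s$. Since $2-\alpha\le1$, we have $\|h\|_{\tilde s}\le C\ell^{5/2}\|h\|_s$. By (3),

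$$\omega_s(n^{-1/2})\le C\ell^{5/2}\,\omega_{\tilde s}(n^{-1/2}).$$

Apply (9) to $\tilde\pi$ and take the supremum over $\pi$. ∎

## 9 Discussion

### 9.1 Sharper edges, and the logarithm

Let $\mu$ be uniform on $\{1,\dots,n\}\times\{-1,1\}$. Let $x(i,\sigma)=\gamma_i+\theta\sigma$ with $|\gamma_i|,|\theta|\le1$, let $K$ be the identity, and let $L(x)=\theta$. Take the $\gamma_i$ to be independent random signs. A given index is missed by $\lfloor n/2\rfloor$ observations with probability at least $1/2$. The profile is therefore at least $1/2$, and $\Omega_n^2\ge c/n$.

Except with exponentially small probability, at least $cn$ indices are observed with both signs. Subtracting gives independent observations of $2\theta+z-z'$.

If (2) holds with $0<\alpha<1$, then $P(z-z'>2-r)\ge cr^{2\alpha}$ for $r\le1$. The largest difference estimates $\theta$ with mean squared error $O(n^{-1/\alpha})$. So Theorem 1 fails by a power of $n$ for every $\alpha<1$.

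For uniform noise, $z-z'$ is triangular. A small shift $v$ then has squared Hellinger distance of order $v^2\log(1/|v|)$. In a family of bounded Hellinger metric dimension there is an estimator whose squared Hellinger error, times $n$, has exponential tails (Birgé, 1983). This gives $R_n\le C/(n\log n)$. So at least one logarithm must be lost in Theorem 1. We do not expect the exponent $14$ to be sharp.

### 9.2 One-sided noise

The second edge matters. Let $z$ be standard exponential, so that $\alpha=1$ at its only edge. With uniform design on $[0,1]$ take

$$\mathbf X=\Big\{x:\ 0\le x\le1,\ \int x\le n^{-1/2}\Big\},\qquad L(x)=\int x .$$

The zero estimator shows that $\int s\le2n^{-1/2}$ for every profile. Hence $\Omega_n^2\le2n^{-3/2}$.

Compare $x=0$ with the indicator of a random union of small cells of total measure $p=n^{-1/2}/10$. As the cells shrink, the responses under the alternative become i.i.d. and independent of the design. Their $\chi^2$ divergence from the exponential law is $(e-1)p^2$ per observation. So $R_n\ge c/n$, and (4) does not describe one-sided noise on general convex classes.

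### 9.3 What remains

Theorem 1 reduces the problem to pointwise Bayes errors for the whole function. It does not evaluate them for every class, and it gives no efficient way to find the least favorable prior. The proof uses the random design and the bound on $Kx$. Fixed designs and unbounded classes are not covered.

## 10 Proofs

We use the convention $\zeta_+^0=1\{\zeta>0\}$. Put $f_-(\zeta)=f(\zeta-1)$ and $T=2M+1$. Each statement about the left edge has a mirror image at the right edge.

### 10.1 Deconvolution at an edge

**Lemma 7** *Let $\psi\in C^2[0,2T]$ and $k_\psi(\zeta)=\zeta_+^{\alpha-1}\psi(\zeta)$. There is an operator $S$ on $L_2[-T,T]$ that maps $f_-(\cdot-\theta)$ to $k_\psi(\cdot-\theta)$ for every $|\theta|\le T$. For every $v\in[-T,T]$ it satisfies*

$$\int_{-T}^v(S\phi)^2\le C\|\psi\|_{C^2}^2\int_{-T}^v\phi^2,\qquad
\int_v^T(S^*\phi)^2\le C\|\psi\|_{C^2}^2\int_v^T\phi^2. \tag{10}$$

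**Proof.** Extend $\psi$ to a compactly supported function on $[0,\infty)$ with comparable $C^2$ norm. Integrate $\zeta^{\alpha-1}(\psi(\zeta)-\psi(0))$ by parts twice against $e^{-\lambda\zeta}$. The Laplace transform then satisfies

$$\hat k_\psi(\lambda)=\Gamma(\alpha)\psi(0)\lambda^{-\alpha}+O(\|\psi\|_{C^2}|\lambda|^{-2}),\qquad \operatorname{Re}\lambda\ge1 .$$

By a smooth cutoff write $f_-=f_1+f_2$, where $f_1$ has the form $k_\psi$ with $\psi(0)>0$, and $f_2$ is supported on $[1,2]$. We claim that $|\hat f_2(\lambda)|\le Ce^{-\operatorname{Re}\lambda}|\lambda|^{-\alpha}$. For $\alpha=1$, integrate by parts once. For $\alpha>1$, integrate by parts once, split at $2-1/|\lambda|$, and integrate by parts again on the left piece. Here we use $|f_2^{(j)}(\zeta)|\le C(2-\zeta)^{\alpha-1-j}$.

As $\alpha<2$, it follows that $|\hat f_-(\lambda)|\ge c|\lambda|^{-\alpha}$ on a half-plane $\operatorname{Re}\lambda\ge\lambda_0$. There $\hat k_\psi/\hat f_-$ is analytic and bounded by $C\|\psi\|_{C^2}$. By the Paley–Wiener theorem, this multiplier defines a bounded operator on $L_2(e^{-2\lambda_0y}dy)$. The operator is causal, meaning that its output to the left of a point depends only on its input to the left of that point. It maps each translate of $f_-$ to the same translate of $k_\psi$.

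Let $S$ be its compression to $[-T,T]$. The mapping property survives by causality, and (10) follows from causality and boundedness. ∎

We shall also use the beta integral

$$\int(v-y)_+^{1-\alpha}(y-\theta)_+^{\alpha-1}dy=b_\alpha\,(v-\theta)_+,\qquad b_\alpha=\Gamma(\alpha)\Gamma(2-\alpha). \tag{11}$$

### 10.2 Proof of Lemma 1

Let $W$ be uniform on $[-s,s]$, and put $\gamma(y)=b_\alpha^{-1}E(W-y)_+^{1-\alpha}$. This function vanishes for $y>s$ and is at most $C(s+|y|)^{1-\alpha}$. Take $\psi=1$ in Lemma 7, and let $g=S^*\gamma$, extended by zero. By (10), $g$ also vanishes for $y>s$. By (11),

$$Eg(\theta+z+1)=\int\gamma(y)(y-\theta)_+^{\alpha-1}dy=E(W-\theta)_+ .$$

The second moment is zero if $\theta\ge s$. Otherwise, by (10),

$$Eg(\theta+z+1)^2\le C(s+|\theta|)^{\alpha-1}\int_\theta^s\gamma^2\le C(s+|\theta|)^{\alpha-1}\,s^{1-\alpha}(s+|\theta|)^{2-\alpha}.$$

The right edge gives in the same way an unbiased estimator of $E(\theta-W)_+$, with the same bound. Subtract the first estimator from the second. The difference has mean $\theta$. ∎

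### 10.3 Proof of Lemma 2

We reduce to a $\chi^2$ comparison, as in Makur and Polyanskiy (2018). Observing $aU+z$ is equivalent to observing $U$ with noise density $f_a(y)=af(ay)$. For a probability $\rho$ on $[-M,M]$ and a signed measure $\nu\ll\rho$ of total mass zero, put

$$Q_a(\nu,\rho)=\int\frac{(\nu*f_a)^2}{\rho*f_a}.$$

If $\nu=\rho'-\rho$, the Kullback–Leibler divergence of $\rho'*f_a$ from $\rho*f_a$ equals $\int_0^1(1-\tau)Q_a(\nu,\rho+\tau\nu)\,d\tau$. Mutual information is an average of such divergences. It therefore suffices to prove $Q_a\le Ca^\alpha Q_1$ for $a\le1/(4T)$.

*The edges.* Measure $y$ from the left endpoint $-1/a$, and consider $y\in[-T,T]$. There the noise kernel is $a^\alpha k_\psi$, with

$$\psi(\zeta)=(2-a\zeta)^{\alpha-1}f_0(a\zeta-1).$$

This $\psi$ is bounded in $C^2$ and bounded below, uniformly in $a$. The function $P(y)=\int(y-\theta)_+^{\alpha-1}\rho(d\theta)$ is nondecreasing, and

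$$\rho*k_\psi\ge cP,\qquad\rho*f_-\le CP .$$

Where $P$ vanishes, so do $\nu*k_\psi$ and $\nu*f_-$. The weight $1/P$ is a mixture of indicators of initial intervals. So (10) gives

$$\int_{-T}^T\frac{(\nu*k_\psi)^2}{\rho*k_\psi}\le C\int_{-T}^T\frac{(\nu*k_\psi)^2}{P}\le C\int_{-T}^T\frac{(\nu*f_-)^2}{P}\le CQ_1 .$$

Each edge thus contributes at most $Ca^\alpha Q_1$.

*The interior.* Put $\Lambda(v)=\int(v-\theta)_+\nu(d\theta)$. By (11), Young's inequality, Lemma 7 with $\psi=1$, and the boundedness of $f$,

$$\int_{-T}^T\Lambda^2\le C\int_{-T}^T(\nu*k_1)^2\le C\int_{-T}^T(\nu*f_-)^2\le CQ_1 .$$

As $\nu$ has mass zero, $\Lambda$ is constant on $[M,T]$. So also $\Lambda(M)^2\le CQ_1$. For $G\in C^2[-M,M]$, Taylor's formula gives

$$\int G\,d\nu=-G'(M)\Lambda(M)+\int_{-M}^MG''\Lambda .$$

Return to the original coordinate $y$, and suppose $r=1/a-|y|\ge T$. The function $G(\theta)=f_a(y-\theta)$ satisfies $G\ge ca^\alpha r^{\alpha-1}$ and $|G'|+|G''|\le Ca^\alpha r^{\alpha-2}$ on $[-M,M]$. The interior therefore contributes at most

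$$Ca^\alpha Q_1\int_T^\infty r^{\alpha-3}dr\le Ca^\alpha Q_1. \qquad ∎$$

### 10.4 Proof of Lemma 5

We select a block of terms of (6) that is smooth at scale $r$ and that $V$ barely sees. We may assume $r\le s$.

*Choice of the block.* Let $U=(K\xi)(t)$ with $\xi\sim\pi$, and let $U'$ be a conditionally independent copy given the record. Then $U'$ is a randomized estimator based on at most $k$ observations, so $E|U-U'|\ge s$. Integrating the tail probability over $[s/2,2M]$, we find an $A$ in that interval with

$$p_0=P(|U-U'|\ge A)\ge\frac{cs}{\ell A}.$$

Put

$$B=\lceil60\ell/p_0\rceil\le C\ell^2A/s,\qquad N=\lfloor\beta A/(16r)\rfloor .$$

If $N<B$, then $r/s\ge c/\ell^3$ and the lemma is trivial. Otherwise $N\ge\beta A/(32r)$ and $N+B\le2N\le N^*$. Let $\mathcal B=\{N+1,\dots,N+B\}$ and $U_i=(K\xi_i)(t)$. Let $\mathcal W$ consist of $\Theta$ and all $\xi_i$ with $i\notin\mathcal B$. Then

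$$\eta(t)=\eta_0(\mathcal W)+\sum_{i\in\mathcal B}a_iU_i .$$

*The block is nearly independent of the data.* Let $q_i$ be $U_i$ rounded to a multiple of $n^{-10}$, so that $H(q_i)\le C\ell$. The $\xi_i$ are independent given $\Theta$. Hence the chain rule gives

$$I\big((q_i)_{i\in\mathcal B};V\mid\mathcal W\big)\le\sum_{i\in\mathcal B}I\big(q_i;V\mid\Theta,(\xi_{i'})_{i'\ne i}\big).$$

In the $i$-th term, subtracting a known function turns $V$ into jittered observations of $a_iK\xi_i$. By Lemma 4 the sum is at most

$$C\ell B\beta/N\le C\ell^3r/s .$$

Let $U_i^*$, $i\in\mathcal B$, be fresh independent draws from the laws of $U_i$ given $F_i$. Define $d^*$ like $d$, with $U_i^*$ in place of $U_i$ in $\eta(t)$, leaving $V$ unchanged. Because of $\delta$, rounding the $U_i$ or the $U_i^*$ changes $d$ or $d^*$ by at most $n^{-5}$. After rounding, the divergence between the two joint laws is the mutual information just bounded.

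For any event, $|\sqrt P-\sqrt Q|$ is at most the Hellinger distance, whose square is at most the divergence. Consequently, for all $z$,

$$d\le2d^*+C\ell^3r/s,\qquad d^*\le2d+C\ell^3r/s. \tag{12}$$

*The block is smooth.* Let $p$ be the conditional density of $\eta_0+\sum_{\mathcal B}a_iU_i^*+\delta$ given $(\mathcal W,V)$. Its Fourier transform satisfies

$$E|\hat p(v)|^2=e^{-v^2n^{-10}}\prod_{i\in\mathcal B}E\cos\big(va_i(U-U')\big),$$

and each factor is nonnegative. If $|v|\ge1/r$ and $|U-U'|\ge A$, the argument of the cosine is $\kappa_i\tau$ with $|\tau|\ge8$. Averaging over $\kappa_i$ then gives at most $4/|\tau|\le1/2$. So each factor is at most $1-p_0/2$, and

$$E\int_{|v|\ge1/r}|\hat p(v)|^2dv\le Cn^5e^{-Bp_0/2}\le n^{-20}.$$

Fix a Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Put $p_1=p*r^{-1}\chi(\cdot/r)$. Then $E\|p-p_1\|_2\le n^{-10}$. Both $p$ and $|p_1|$ have first absolute moment at most $C$. Splitting at $|y|=n^4$ gives $E\|p-p_1\|_1\le Cn^{-4}$.

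Hence $d^*$ is uniformly within $Cn^{-4}$ of

$$d_1(z)=E\int D(y,V,\Theta)\,p_1(y-z)\,dy .$$

Bernstein's inequality in $L_1$ gives $|d_1^{(j)}|\le\|\chi\|_1(2/r)^j$. Take $j=\lceil\ell\rceil$. By Taylor's theorem, $d^*$ is within $Cn^{-4}$ on $I$ of a polynomial $P$ of degree less than $j$.

Markov's inequality for polynomials gives $|P'|\le(2j^2/r)\sup_I|P|$ on $I$. So $|P|\ge\frac12\sup_I|P|$ on a subinterval $J$ of length $r/(4j^2)$. Therefore $\sup_Id^*\le2\inf_Jd^*+Cn^{-4}$. Combine this with (12). ∎

### 10.5 Proof of Lemma 6

Put $\sigma=\min(s,1/2)$, which is at least $cs$. First let $D$ be an indicator, and put $p=\max(\int d(z)f(z)dz,\ n^{-2})$. Integration by parts bounds $|\int d'f|$ by the integral of $d$ against the variation measure of $f$. This measure gives mass at most $Cr^{\alpha-1}$ to each of $[-1,-1+r]$ and $[1-r,1]$, including the atoms when $\alpha=1$. We show that

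$$\Big|\int d'f\Big|\le C\ell^4\sqrt p\,\sigma^{\alpha/2-1}. \tag{13}$$

Suppose $p\le\sigma^\alpha$. Take $r=\sqrt p\,\sigma^{1-\alpha/2}$, which lies in $[n^{-2},\sigma]$. Apply Lemma 5 to either end interval $I$. Since $\int_Jf\ge c|J|^\alpha\ge cr^\alpha/\ell^4$,

$$\sup_Id\le C\ell^4(p/r^\alpha+r/\sigma).$$

Between the end intervals $|f'|\le Cf/r$. The total is therefore at most $C\ell^4(p/r+r^\alpha/\sigma)$. As $r^\alpha/\sigma\le r\sigma^{\alpha-2}$, this gives (13).

Suppose $p>\sigma^\alpha$. Take $r=\sigma$. The end intervals contribute at most $C\sigma^{\alpha-1}\le C\sqrt p\,\sigma^{\alpha/2-1}$. For the rest, use the Cauchy–Schwarz inequality and $\int_{|z|\le1-\sigma}f'^2/f\le C\sigma^{\alpha-2}$. Again (13) follows.

For general $D$, write $D=\int_0^1(1\{D>v\}-1\{D<-v\})\,dv$ and apply (13) to each indicator. The lemma follows from

$$\int_0^1P(|D|>v)^{1/2}dv\le\frac1n+\Big(\ell\int_0^1vP(|D|>v)\,dv\Big)^{1/2}\le\frac1n+(\ell\,ED^2)^{1/2}. \qquad ∎$$

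### 10.6 Proof of Corollary 1

The minimax argument of section 5 applies equally to $L_1$ loss. It shows that $\sup_\pi\int e_{\pi,\lfloor n/2\rfloor}$ is the minimax $L_1$ risk. So $\sup_\pi\int s$ lies between $\varepsilon_n$ and $2\varepsilon_n$. By the Cauchy–Schwarz and Jensen inequalities,

$$\Big(\int h\Big)^2\le\|h\|_s^2\Big(\int s\Big)^{2-\alpha}.$$

This gives the upper bound.

For the lower bound choose a prior with $\int s\ge\varepsilon_n/2$, and mix finitely many of its translates. The Bayes error is concave in the prior. So the profile $\bar s$ of the mixture is at least half the average of the translated profiles. With enough independent uniform translates, the law of large numbers lets us arrange that $\bar s\ge\varepsilon_n/8$ outside a set of measure $1/n$. Then

$$\int\bar s^{\alpha-2}\le C\varepsilon_n^{\alpha-2}+n^{1-\alpha}\le C\varepsilon_n^{\alpha-2}.$$

The constants $0$ and $c(\varepsilon_n^{2-\alpha}/n)^{1/2}$ are thus within $n^{-1/2}$ of each other in $\|\cdot\|_{\bar s}$. Apply Theorem 1. ∎

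### 10.7 Proof of Corollary 2

It suffices to show that $c\varepsilon_n^*/\ell^2\le\varepsilon_n\le C\varepsilon_n^*$.

For a candidate $v\in\mathbf X$, the probability that $|y_j-v(t_j)|>1$ is comparable to $\|v-x\|_1$. Choose the member of a maximal $\epsilon$-packing with the fewest such violations. Chernoff's bound and a union bound give $L_1$ risk at most $C(\epsilon+n^{-1}\log2N(\epsilon))$.

For the lower bound we may assume $\varepsilon_n^*\ge C\ell/n$, since $\varepsilon_n\ge1/n$. At $\epsilon=\varepsilon_n^*/2$ we have $\log2N(\epsilon)\ge n\epsilon$. Compare packings at successive dyadic scales. For some $\rho\ge\epsilon$, a ball of radius $2\rho$ centered in $\mathbf X$ contains a $\rho$-separated subset of $\mathbf X$ of size at least $\exp(cn\epsilon/\ell)$. By convexity we can shrink this subset toward the center, until the separation is $\rho'=c'\epsilon/\ell^2$.

As a reference law for one observation, mix the law at the center with the law having response uniform on $[-M-1,M+1]$, giving the latter weight $\rho'$. Each member of the subset has divergence at most $C\rho'\ell$ from this reference. For small $c'$, Fano's inequality gives $\varepsilon_n\ge c\rho'$. ∎

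### 10.8 Proof of Corollary 3

Normalize $\|w\|_4=1$, and let $w_i$ be the value of $w$ on the $i$-th interval $I_i$.

For the upper bound fix a prior, and extend $x$ by $1$ to the right of $[0,1]$. Let $v_i$ be the expected increase of $x$ over $I_i\cup I_{i+1}$, so that $\sum v_i\le2$. For $b\le1/m$, estimate $x(t)$ by the minimum of $1$ and of all $y_j+1$ with $t_j\in[t,t+b]$. The expected error is at most $E(x(t+b)-x(t))+C/(nb)$. Integrating over $I_i$ and optimizing $b$ gives

$$\int_{I_i}s\le C\big(\sqrt{v_i/(mn)}+1/n\big).$$

By the Cauchy–Schwarz inequality and $m\le\sqrt n$, we get $\int w^2s\le Cn^{-1/2}$. Hence $\Omega_n^2\le Cn^{-3/2}$.

For the lower bound put $v_i=(1+w_i^4)/(2m)$, so that $\sum v_i=1$. Cut $I_i$ into $k_i=\lceil\sqrt{nv_i/m}\rceil$ equal cells. Assign to the cells, from left to right, consecutive ranges of values, of height $v_i/k_i$ for the cells in $I_i$. On each cell let $x$ equal the top or the bottom of its range, independently and with equal probability.

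Changing one choice changes the law of $\lfloor n/2\rfloor$ observations by at most $1/4$ in total variation. So $s\ge cv_i/k_i\ge cw_i^2/\sqrt n$ on $I_i$. For a small enough constant $c'$, the function $h=c'n^{-3/4}w^3$ then has $\|h\|_s\le n^{-1/2}$. Its jumps, including the initial one, have total size at most $2c'mn^{-3/4}\le1$. It is therefore a difference of two members of $\mathbf X$. Thus $\Omega_n\ge\int wh=c'n^{-3/4}$, and Theorem 1 applies. ∎
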